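# A sampling algorithm for split equality variational inequality problems with a large finite family of pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split equality variational inequality problems for two families of $m$ mappings in Hilbert spaces. If the mappings are continuous and pseudomonotone on the whole spaces, our randomized algorithm converges strongly to the viscosity solution for every outcome of its random choices. If they are also Lipschitz on bounded sets, it reaches accuracy $\varepsilon$ after an expected $O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-7/3}\log(1/\varepsilon))$ accesses, where an access is a run of consecutive evaluations of one mapping. For Lipschitz mappings with a linear modulus of pseudomonotonicity, monotone ones included, an expected $O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-13/3}\log(1/\varepsilon))$ single evaluations suffice. We show that the term $m\varepsilon^{-2/3}$ cannot be improved, so both bounds are optimal when $m$ is large relative to $1/\varepsilon$. If only a common Minty solution is assumed, order $m\varepsilon^{-2}$ accesses are necessary.

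*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C60.

*Keywords.* Split equality problem, variational inequality, pseudomonotone mapping, strong convergence, oracle complexity.

## 1. Introduction

The split equality problem of Moudafi [13] links two constrained unknowns by a linear equation. Censor, Gibali and Reich [5] studied split problems whose constraints are variational inequalities. We consider the following combination of the two. Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $D\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. We seek a point of

$$\Omega=\Big\{(x,t):\ x\in\bigcap_{i=1}^m VI(C,T_i),\quad t\in\bigcap_{i=1}^m VI(D,S_i),\quad Ax=Bt\Big\}.$$

Kwelegano, Zegeye and Boikanyo [11] treated split equality problems for non-Lipschitz mappings that are pseudomonotone in the sense of Karamardian [9]. Owolabi, Alakoya and Mewomo [14] gave an inertial method for a related split problem. A/Gojjam, Wega and Worku [1, Theorems 3.6 and 3.7] obtained strong convergence for finite families. Their mappings are pseudomonotone, sequentially weakly continuous and uniformly continuous on bounded sets, and their contractions have constants below $1/\sqrt2$. They give no rate.

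Each iteration in [1] sweeps through the whole family, which is the dominant cost when $m$ is large. For Lipschitz mappings, a residual larger than $\varepsilon$ yields a step that lowers the squared distance to a solution by order $\varepsilon^2$. This standard argument gives $O(m\varepsilon^{-2})$ evaluations. Estimates of the same order in $\varepsilon$ appear in the recent work of Díaz Millán [8] on one monotone operator.

Better bounds are known for two related problems. Zhou [17] treats monotone finite sums, where the residual is that of the sum rather than of each member. Carmon, Jambulapati, Jin and Sidford [4] minimize the maximum of $m$ Lipschitz convex functions with leading cost $m\varepsilon^{-2/3}$, up to logarithms, and prove a matching lower bound; see also [2]. Their method uses convex function values, which a pseudomonotone mapping does not supply.

Motivated by [1, 4], we give a new algorithm and prove the following when $\Omega\neq\emptyset$.

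1. It converges strongly to the same limit as in [1], assuming only continuity and pseudomonotonicity on the whole spaces. Any contraction is allowed (Theorem 3.5).
2. For mappings that are also Lipschitz on bounded sets, the leading term in $m$ of its expected number of accesses is $m\varepsilon^{-2/3}$, with no logarithm. For Lipschitz mappings with a linear modulus of pseudomonotonicity, the same holds for single evaluations (Theorem 3.7). This is our main result.
3. That term is optimal, even for monotone mappings. It becomes at least $m\varepsilon^{-2}$ if only a common Minty solution is assumed (Proposition 5.2).

The algorithm combines Haugazeau steps (see [3]), viscosity steps [12], and Clarkson's idea [6] of keeping a working set small by sampling. The exponent $2/3$ comes from an averaging argument that we have not seen elsewhere. Each mapping rejects at most one of the points at which the family is swept. Weighting those points by the reciprocals of the step lengths then leaves an error of order $N^{-3/2}$ after $N$ sweeps.

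Throughout, $H=H_1\times H_2$ and $G(x,t)=Ax-Bt$.

**Definition 1.1.** A mapping $F$ is *pseudomonotone* if $\langle Fy,q-y\rangle\ge0$ implies $\langle Fq,q-y\rangle\ge0$. For a closed convex set $E$, we write $VI(E,F)$ for the set of $p\in E$ with $\langle Fp,q-p\rangle\ge0$ for all $q\in E$.

**Definition 1.2.** A pair $(x,t)$ is an *$\varepsilon$-solution* if $\|Ax-Bt\|\le\varepsilon\|G\|$ and, for every $i$,

$$\|x-P_C(x-T_ix)\|\le\varepsilon,\qquad \|t-P_D(t-S_it)\|\le\varepsilon .$$

An *access* is a maximal run of consecutive evaluations of one mapping $T_i$ or $S_i$. For example, a line search takes one access.

## 2. Preliminaries

Let $I=\{1,\dots,2m\}$. For $1\le i\le m$ put

$$F_i(x,t)=(T_ix,0),\quad E_i=C\times H_2,\qquad F_{m+i}(x,t)=(0,S_it),\quad E_{m+i}=H_1\times D .$$

The $F_i$ inherit pseudomonotonicity and all continuity properties. Moreover,

$$\Omega=\ker G\cap\bigcap_{i\in I}VI(E_i,F_i),$$

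and the residuals in Definition 1.2 are $r_i(z)=\|z-P_{E_i}(z-F_iz)\|$ for $i\in I$.

For $a,b\in H$ let

$$\Pi(a,b)=\{q:\langle a-b,q-b\rangle\le0\}=\{q:\|q-b\|^2+\|a-b\|^2\le\|q-a\|^2\}.$$

Recall that $E\subset\Pi(a,P_Ea)$ for every nonempty closed convex set $E$.

**Lemma 2.1.** *For $z,u\in H$ and $0<\tau\le1$, we have $\|z-P_E(z-u)\|\le\tau^{-1}\|z-P_E(z-\tau u)\|$.*

*Proof.* Put $a=z-P_E(z-u)$ and $b=z-P_E(z-\tau u)$. The two projection inequalities give $\langle a-b/\tau,a-b\rangle\le0$. Hence $(\|a\|-\|b\|/\tau)(\|a\|-\|b\|)\le0$. □

**Lemma 2.2** (Minty's lemma, [7]). *If $F$ is continuous and pseudomonotone, then $p\in VI(E,F)$ if and only if $p\in E$ and $\langle Fq,p-q\rangle\le0$ for all $q\in E$. In particular, $VI(E,F)$ is closed and convex.*

**Lemma 2.3** (Haugazeau step, [3]). *Suppose that $\emptyset\ne\Omega\subset\Pi(u,v)\cap\Pi(v,h)$. Let $v'=Q(u,v,h)$ be the projection of $u$ onto this intersection. Then $\Omega\subset\Pi(u,v')$ and*

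$$\|v'-u\|^2\ge\|v-u\|^2+\|v-h\|^2 .$$

*Proof.* The inclusion is the projection inequality. Since $v'\in\Pi(u,v)$, we have $\|v'-u\|^2\ge\|v-u\|^2+\|v'-v\|^2$. Since $v'\in\Pi(v,h)$, we have $\|v'-v\|\ge\|v-h\|$. □

The point $Q(u,v,h)$ is given by a closed formula [3].

**Lemma 2.4** ([16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main results

**Assumption 1.** Conditions A1–A3 hold throughout this section.

- **A1.** The mappings $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$ are continuous and pseudomonotone.
- **A2.** $\Omega\ne\emptyset$.
- **A3.** The mapping $g:H\to H$ is a contraction with constant $\alpha\in[0,1)$. The numbers $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The next condition is assumed only when Test B below is used.

- **A4.** All $F_i$ are $L$-Lipschitz, with $L\ge1$. For each bounded $U\subset H$ there is a nondecreasing function $\chi_U\ge 0$, with $\chi_U(\sigma)\to0$ as $\sigma\downarrow0$, such that for all $i\in I$, $y,q\in E_i\cap U$ and $\sigma>0$,
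$$\langle F_iy,y-q\rangle\le\sigma\ \Longrightarrow\ \langle F_iq,y-q\rangle\le\chi_U(\sigma).$$

We call $\chi_U$ a *modulus of pseudomonotonicity*. Monotone mappings have the modulus $\chi_U(\sigma)=\sigma$.

Fix $\delta\in(0,1]$ and an integer $K\ge4$. Each of the following deterministic tests either *accepts* a point $v\in H$, or *rejects* it and returns a point $h$.

**Coupling test.** Accept if $\|Gv\|^2\le\delta\|G^*Gv\|$. Otherwise return

$$h=v-\frac{\|Gv\|^2}{\|G^*Gv\|^2}\,G^*Gv .$$

**Test A for the index $i$.** Put $\lambda=\delta/\sqrt{2K}$ and compute

$$y_0=P_{E_i}v,\qquad y_{l+1}=P_{E_i}(y_l-\lambda u_l)\quad(0\le l<K),$$

where $u_l=F_iy_l/\|F_iy_l\|$, or $u_l=0$ if $F_iy_l=0$. Accept if $\|y_l-v\|\le\delta$ for all $l\le K$. Otherwise take the first $l$ with $\|y_l-v\|>\delta$ and return $h=v+\frac14(y_l-v)$.

**Test B for the index $i$.** Put $\tau=1/(2L)$ and $y=P_{E_i}(v-\tau F_iv)$. Accept if $\|v-y\|\le\delta$. Otherwise return

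$$h=v-\frac{\langle b,v-y\rangle}{\|b\|^2}\,b,\qquad\text{where } b=v-y-\tau(F_iv-F_iy).$$

The coupling test uses the step size of [1]. Normalized steps as in Test A are classical (see [10]), and the direction in Test B is that of [15]. One of Tests A and B is chosen and used for all indices.

**Algorithm 1.** The input is a point $w\in H$, an integer $N\ge1$ and the test parameters. Put $v_0=w$, $W=\emptyset$, $s=\lceil\sqrt{2mN}\rceil$ and $k=1$.

**Step 1.** Set $v=v_{k-1}$.

**Step 2 (trial).** Draw $s$ fresh indices independently and uniformly from $I$. Apply to $v$ the coupling test, the tests of the drawn indices, and the tests of all indices in $W$. If one of them rejects and returns $h$, replace $v$ by $Q(v_{k-1},v,h)$ and repeat Step 2. Otherwise set $v_k=v$.

**Step 3 (sweep).** If $k=N+1$, go to Step 4. Otherwise test $v_k$ with every index outside $W$. If all accept, return $z=v_k$. If not, add all rejecting indices to $W$, increase $k$ by one and go to Step 1.

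**Step 4.** With $d_k=\|v_{k+1}-v_k\|$, return

$$z=\sum_{k=1}^N\pi_kv_k,\qquad \pi_k=\frac{1/d_k}{\sum_{j=1}^N1/d_j}.$$

In Step 4 each $d_k$ is positive, because some index rejects $v_k$ and accepts $v_{k+1}$.

**Algorithm 2.** Choose $z_0\in H$ and parameters $N_n\to\infty$, $\delta_n\to0$ and, for Test A, $K_n\to\infty$. For $n\ge0$ put

$$w_n=\alpha_ng(z_n)+(1-\alpha_n)z_n .$$

Let $z_{n+1}$ be the output of Algorithm 1 with input $w_n$ and parameters $N_n,\delta_n,K_n$.

**Lemma 3.1.** *If a test rejects $v$ and returns $h$, then $\Omega\subset\Pi(v,h)$ and $\|v-h\|\ge\delta/4$.*

*Proof.* Let $p\in\Omega$. For the coupling test, $Gv\neq0$, so $G^*Gv\ne0$. The point $h$ is the projection of $v$ onto the hyperplane $\{G^*Gv\}^\perp$, which contains $p$. Also $\|v-h\|=\|Gv\|^2/\|G^*Gv\|>\delta$.

For Test A, nonexpansiveness of $P_{E_i}$ and $K\lambda^2=\delta^2/2$ give, for $q\in E_i$ and $l\le K$,

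$$\|y_l-q\|^2\le\|v-q\|^2-2\lambda\sum_{j<l}\langle u_j,y_j-q\rangle+\frac{\delta^2}{2}.\tag{1}$$

For $q=p$ the sum is nonnegative by Lemma 2.2. If $\|y_l-v\|>\delta$, expanding the left side yields

$$2\langle y_l-v,p-v\rangle\ge\|y_l-v\|^2-\delta^2/2\ge\tfrac12\|y_l-v\|^2 .$$

This says that $p\in\Pi(v,h)$. Clearly $\|v-h\|>\delta/4$.

For Test B, the Lipschitz condition and the projection inequality give

$$\|b\|\le\tfrac32\|v-y\|,\qquad \langle b,v-y\rangle\ge\tfrac12\|v-y\|^2,\qquad \tau\langle F_iy,y-q\rangle\le\langle b,y-q\rangle\quad(q\in E_i).\tag{2}$$

By Lemma 2.2, $p$ lies in the half-space $\{q:\langle b,q-y\rangle\le0\}$. The point $h$ is the projection of $v$ onto it, and $\|v-h\|\ge\|v-y\|/3>\delta/4$. □

For $q\in E_i$ and $\Delta>0$, put $\rho=2\Delta/\sqrt K$ and define

$$\gamma_i(q,\Delta)=\begin{cases}\rho\|F_iq\|+2\Delta\sup_{\|q'-q\|\le\rho}\|F_iq'-F_iq\|&\text{for Test A},\\[2pt] \chi_U(3L\delta\Delta)&\text{for Test B},\end{cases}$$

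where $U$ is a bounded set containing the closed ball with centre $q$ and radius $\Delta$. For fixed $q$, $\Delta$ and $U$, this quantity tends to $0$ as $K\to\infty$ and $\delta\to0$. For Test A this needs only continuity at $q$.

**Lemma 3.2.** *Suppose that the index $i$ accepts $v$. If $q\in E_i$ and $\Delta\ge\|v-q\|+\delta$, then there is $y\in E_i$ with*

$$\|y-v\|\le\delta,\qquad\langle F_iq,y-q\rangle\le\gamma_i(q,\Delta).$$

*Proof.* For Test B take the point $y$ of the test. By (2), $\langle F_iy,y-q\rangle\le3L\delta\Delta$, and A4 applies.

For Test A put $d=\|v-q\|$. Since $\|y_K-v\|\le\delta$, we have $\|y_K-q\|^2\ge d^2-2d\delta$. By (1), some $l<K$ satisfies

$$\langle u_l,y_l-q\rangle\le\frac{2d\delta+\delta^2/2}{2\lambda K}=\frac{2d+\delta/2}{\sqrt{2K}}\le\rho .$$

Put $y=y_l$ and $q'=q+\rho u_l$. Then $\langle F_iy,q'-y\rangle\ge0$, including when $F_iy=0$. Pseudomonotonicity on $H$ gives $\langle F_iq',y-q'\rangle\le0$. Therefore

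$$\langle F_iq,y-q\rangle\le\langle F_iq,q'-q\rangle+\langle F_iq-F_iq',y-q'\rangle .$$

The claim follows because $\|y-q'\|\le\Delta+\rho\le2\Delta$. □

**Lemma 3.3.** *Let $p\in\Omega$, $R\ge\|w-p\|$ and $J=16R^2/\delta^2+N+1$. Algorithm 1 always stops after at most $J$ trials, and*

$$\|v_k-p\|^2+\sum_{j=1}^k\|v_j-v_{j-1}\|^2\le\|w-p\|^2\tag{3}$$

*for every computed $v_k$. The expected number of tests of indices is at most*

$$2mN+J(3+\ln J)\sqrt{2mN}.\tag{4}$$

*Proof.* By Lemmas 2.3 and 3.1, the inclusion $\Omega\subset\Pi(v_{k-1},v)$ holds throughout Step 2. Hence

$$\|v-p\|^2+\|v-v_{k-1}\|^2\le\|v_{k-1}-p\|^2 .$$

Each replacement of $v$ raises $\|v-v_{k-1}\|^2$ by at least $\delta^2/16$. So Step 2 ends, after at most $16\|v_k-v_{k-1}\|^2/\delta^2$ replacements. Summing over $k$ gives (3) and the bound on the number of trials.

Let $f_j$ be the fraction of indices in $I$ that reject the point examined in the $j$th trial. It is determined before that trial's sample is drawn. Put $X_j=f_j$ if this trial takes place and all drawn indices accept, and $X_j=0$ otherwise. Conditioning on the past gives $\mathbb P(X_j>\sigma)\le e^{-s\sigma}$. Thus

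$$\mathbb E\max_jX_j\le\int_0^\infty\min\{1,Je^{-s\sigma}\}\,d\sigma=\frac{1+\ln J}{s}.$$

Each sweep adds at most $2m\max_jX_j$ indices to $W$. The final working set therefore satisfies

$$\mathbb E|W|\le 2mN(1+\ln J)/s\le(1+\ln J)\sqrt{2mN}.$$

The number of tests of indices is at most $2mN+J(s+|W|)$. Since $s\le2\sqrt{2mN}$, this gives (4). □

The next lemma is the averaging argument.

**Lemma 3.4.** *Let $p\in\Omega$ and $R\ge\|w-p\|$. The output $z$ of Algorithm 1 satisfies $\|z-p\|\le\|w-p\|$ and $\|Gz\|\le\delta\|G\|$. For every $i\in I$, $q\in E_i$ and $\Delta\ge R+\|q-p\|+\delta$, there is $y\in E_i$ with*

$$\|y-z\|\le\delta+RN^{-3/2},\qquad\langle F_iq,y-q\rangle\le\gamma_i(q,\Delta).\tag{5}$$

*Proof.* Every $v_k$ with $k\ge1$ passes the coupling test, so $\|Gv_k\|\le\delta\|G\|$. The first two claims follow from this, (3) and convexity. If the algorithm stops in Step 3, every index accepts $z$, and Lemma 3.2 gives (5).

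Suppose that it stops in Step 4, and fix $i$. Once $i$ rejects some $v_k$, it enters $W$ and accepts all later points $v_{k+1},\dots,v_{N+1}$. Hence $i$ rejects at most one of $v_1,\dots,v_N$.

If it rejects none, put $z^i=z$. If it rejects $v_k$, put $z^i=z+\pi_k(v_{k+1}-v_k)$. In both cases $z^i$ is a convex combination of points accepted by $i$. The harmonic mean is at most the quadratic mean, so (3) gives

$$\|z^i-z\|\le\frac{1}{\sum_{j=1}^N1/d_j}\le\frac1N\Big(\frac1N\sum_{j=1}^Nd_j^2\Big)^{1/2}\le\frac{R}{N^{3/2}} .$$

Apply Lemma 3.2 to each point of the combination $z^i$, and let $y$ be the same combination of the resulting points. Then $y\in E_i$ and $\|y-z^i\|\le\delta$. The second inequality in (5) is affine in $y$, so it is preserved. □

By Lemma 2.2, $\Omega$ is closed and convex. The contraction $P_\Omega\circ g$ thus has a unique fixed point $p^*$. Put

$$R^*=\max\Big\{1,\ \|z_0-p^*\|,\ \frac{\|g(p^*)-p^*\|}{1-\alpha}\Big\}.$$

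**Theorem 3.5.** *Assume A1–A3 and use Test A, or assume A1–A4 and use Test B. For every outcome of the random draws, the sequence $\{z_n\}$ of Algorithm 2 converges strongly to $p^*=P_\Omega g(p^*)$.*

*Proof.* Write $p=p^*$, $R=R^*$ and $\beta_n=(1-\alpha)\alpha_n$. By Lemma 3.4,

$$\|z_{n+1}-p\|\le\|w_n-p\|\le(1-\beta_n)\|z_n-p\|+\alpha_n\|g(p)-p\|.$$

By induction, all $z_n$ and $w_n$ lie within distance $R$ of $p$. In particular, $w_n-z_n\to0$.

Let $\bar z$ be a weak cluster point of $\{z_n\}$. Since $\|Gz_{n+1}\|\le\delta_n\|G\|$, we have $G\bar z=0$. Fix $i\in I$ and $q\in E_i$, and apply (5) with $\Delta=R+\|q-p\|+1$. We obtain $y_n\in E_i$ with

$$y_n-z_{n+1}\to0,\qquad\limsup_n\langle F_iq,y_n-q\rangle\le0 .$$

Hence $\bar z\in E_i$ and $\langle F_iq,\bar z-q\rangle\le0$. By Lemma 2.2, $\bar z\in\Omega$.

The projection inequality for $p=P_\Omega g(p)$ now gives $\limsup_n\langle g(p)-p,w_n-p\rangle\le0$. Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $b=\alpha_n(g(p)-p)$, we get

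$$\|z_{n+1}-p\|^2\le\|w_n-p\|^2\le(1-\beta_n)\|z_n-p\|^2+2\alpha_n\langle g(p)-p,w_n-p\rangle .$$

Lemma 2.4 completes the proof. □

With $g(x,t)=(g_1(x),g_2(t))$ and Test A, this covers every problem admitted in [1, Theorems 3.6 and 3.7], with the same limit. We turn to the cost.

**Theorem 3.6.** *Let $p\in\Omega$ and $R\ge\max\{1,\|w-p\|\}$, and let $U$ be the closed ball with centre $p$ and radius $6R$. Suppose that on $U$ all $F_i$ are bounded by $M$ and have a common nondecreasing modulus of continuity $\omega$. Let $\Lambda\ge1$ and $\kappa\in[0,1]$ satisfy $\omega(\sigma)\le\Lambda\sigma+\kappa$ for all $\sigma\ge 0$. Put*

$$\gamma=\frac{8RM}{\sqrt K}+8R\,\omega\Big(\frac{8R}{\sqrt K}\Big)\ \text{ for Test A},\qquad \gamma=\chi_U(12LR\delta)\ \text{ for Test B}.$$

*Then the output of Algorithm 1 always satisfies*

$$\max_{i\in I}r_i(z)\le6\Lambda\big(RN^{-3/2}+\delta\big)+4\kappa+2\sqrt{\Lambda\gamma}.\tag{6}$$

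*Proof.* Fix $i$ and put

$$\tau=\frac1{2\Lambda},\qquad q=P_{E_i}(z-\tau F_iz),\qquad r=\|z-q\|,\qquad\beta=\delta+RN^{-3/2}.$$

Since $p=P_{E_i}(p-\tau F_ip)$, we have $\|q-p\|\le R+\tau(\Lambda R+\kappa)\le2R$. Lemma 3.4 with $\Delta=4R$ gives $y\in E_i$ with $\|y-z\|\le\beta$ and $\langle F_iq,y-q\rangle\le\gamma$.

By the projection inequality,

$$\langle F_iz,y-q\rangle\ge2\Lambda\langle z-q,y-q\rangle\ge2\Lambda(r^2-r\beta).$$

Since $\|F_iz-F_iq\|\le\Lambda r+\kappa$ and $\|y-q\|\le r+\beta$, it follows that

$$\gamma\ge\Lambda r^2-3\Lambda r\beta-\kappa(r+\beta).$$

If $r>\beta$, this gives $\Lambda r^2\le(3\Lambda\beta+2\kappa)r+\gamma$. So in all cases

$$r\le3\beta+2\kappa/\Lambda+\sqrt{\gamma/\Lambda}.$$

Lemma 2.1 gives $r_i(z)\le2\Lambda r$, which is (6). □

**Theorem 3.7.** *Assume A1–A3. Let $R=R^*$, let $U$ be the closed ball with centre $p^*$ and radius $6R$, and run Algorithm 2 with $N_n=4^n$. In both cases below, $z_n\to p^*$ strongly. Moreover, for each $\varepsilon\in(0,1/2]$ there is a nonrandom index from which on all $z_n$ are $\varepsilon$-solutions.*

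*(a) Suppose that on $U$ all $F_i$ are $L$-Lipschitz, with $L\ge1$, and bounded by $M$. Use Test A with $\delta_n=8^{-n}$ and $K_n=4\cdot8^{4n}$. Then the expected number of accesses up to that index is*

$$O\big(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-7/3}\log(1/\varepsilon)\big).$$

*(b) Suppose that A4 holds with $\chi_U(\sigma)=c\sigma$. Use Test B with $\delta_n=64^{-n}$. Then the expected number of single evaluations up to that index is*

$$O\big(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-13/3}\log(1/\varepsilon)\big).$$

*The constants depend only on $L,M,R$ in (a), and only on $L,c,R$ in (b).*

*Proof.* Convergence is Theorem 3.5, whose proof also gives $\|w_n-p^*\|\le R$. Apply (6) with $\omega(\sigma)=L\sigma$, $\Lambda=L$ and $\kappa=0$. We obtain $\max_ir_i(z_{n+1})\le c_08^{-n}$, where

$$c_0=6L(1+R)+\begin{cases}4\sqrt{LR(M+8LR)}&\text{in (a)},\\ 2L\sqrt{12cR}&\text{in (b)}.\end{cases}$$

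Also $\|Gz_{n+1}\|\le8^{-n}\|G\|$. Let $\bar n$ be the least integer with $c_08^{-\bar n}\le\varepsilon$. Then $8^{\bar n}\le8c_0/\varepsilon$, and $z_{n+1}$ is an $\varepsilon$-solution for all $n\ge\bar n$.

At stage $n$, the number $J$ of Lemma 3.3 is at most $18R^28^{2n}$ in (a) and at most $18R^28^{4n}$ in (b). Apply (4) conditionally on the earlier stages and sum over $n\le\bar n$. The expected number of tests of indices is

$$O\big(m\,8^{2\bar n/3}+\sqrt m\,(\bar n+1)\,8^{\theta\bar n}\big),$$

with $\theta=7/3$ in (a) and $\theta=13/3$ in (b). Each test takes at most one access, and Test B takes at most two evaluations. □

In case (a) the algorithm needs no knowledge of $L$, $M$, $R$ or the operator norms. Each test up to stage $\bar n$ uses $O(\varepsilon^{-4})$ evaluations. In both cases, the number of applications of $A$, $B$ and their adjoints is bounded independently of $m$, since they occur only in trials.

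Theorem 3.6 also gives a bound under the continuity assumption of [1].

**Corollary 3.8.** *Assume A1 and A2, and let the mappings be uniformly continuous on bounded sets. Let $R,U,M,\omega$ be as in Theorem 3.6, with $\omega$ the least common modulus. Given $\varepsilon\in(0,1]$, choose $\Lambda\ge1$ with $\omega(\sigma)\le\Lambda\sigma+\varepsilon/12$ for all $\sigma$, and put*

$$\nu=36\Lambda R/\varepsilon,\qquad N=\lceil\nu^{2/3}\rceil,\qquad\delta=R/\nu .$$

*Use Test A with $K$ so large that $\gamma\le\varepsilon^2/(36\Lambda)$. Then Algorithm 1 returns an $\varepsilon$-solution, and its expected number of accesses is at most $2m\lceil\nu^{2/3}\rceil+O(\sqrt m\,\nu^{7/3}\ln\nu)$.*

*Proof.* A uniformly continuous mapping on a ball is bounded. Since $\omega\le2M$ and $\omega(0+)=0$, suitable $\Lambda$ and $K$ exist. Each of the three terms in (6) is at most $\varepsilon/3$, and $\|Gz\|\le\delta\|G\|\le\varepsilon\|G\|$. Finally $J\le19\nu^2$, so (4) gives the count. □

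## 4. Application

### 4.1. Split Variational Inequality Problem

Let $H_3=H_2$ and let $B$ be the identity. This gives the problem of [5] for finite families, and Theorems 3.5 and 3.7 specialize as follows.

**Corollary 4.1.** *Under A1–A3, Algorithm 2 with Test A converges strongly to a pair $(x^*,Ax^*)$ with $x^*\in\bigcap_iVI(C,T_i)$ and $Ax^*\in\bigcap_iVI(D,S_i)$. If the mappings are Lipschitz on bounded sets, the parameters of Theorem 3.7(a) give the bound stated there.*

### 4.2. Split Equality Zero Point Problem

If $C=H_1$ and $D=H_2$, the variational inequalities become $T_ix=0$ and $S_it=0$, with residuals $\|T_ix\|$ and $\|S_it\|$. This includes common fixed point problems. If $\Phi$ is nonexpansive, then $\mathrm{Id}-\Phi$ is monotone and $2$-Lipschitz, so Theorem 3.7(b) applies with $c=1$.

**Corollary 4.2.** *Let $T_i=\mathrm{Id}-\Phi_i$ and $S_i=\mathrm{Id}-\Psi_i$, with $\Phi_i$ and $\Psi_i$ nonexpansive, and assume A2 and A3. With the choices of Theorem 3.7(b), Algorithm 2 converges strongly to $p^*$. It finds $(x,t)$ with*

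$$\max_i\|x-\Phi_ix\|\le\varepsilon,\qquad\max_i\|t-\Psi_it\|\le\varepsilon,\qquad\|Ax-Bt\|\le\varepsilon\|G\|$$

*after an expected $O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-13/3}\log(1/\varepsilon))$ evaluations.*

## 5. Examples

We first illustrate the assumptions and then construct families that show the bounds are sharp.

**Example 5.1.** If $V$ is monotone and $\varphi$ is a positive function, then $Tx=\varphi(x)Vx$ is pseudomonotone.

(i) On $\ell^2$ take $Vx=x$ and $\varphi(x)=1+\sum_kk\max\{|x_k|-\frac12,0\}$. The sum is locally finite, so $T$ is continuous. It is unbounded on the standard basis, so it is neither sequentially weakly continuous nor uniformly continuous on the unit ball. Theorem 3.5 admits this mapping, while [1] does not.

(ii) If $1\le\varphi\le c$, then $\langle Tq,y-q\rangle\le\frac{\varphi(q)}{\varphi(y)}\langle Ty,y-q\rangle$, so $\chi_U(\sigma)=c\sigma$ is a modulus. Thus Theorem 3.7(b) covers nonmonotone mappings such as $Tx=(2+\sin x)\arctan x$ on $\mathbb R$.

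For the lower bounds, let $C=H_1=\ell^2$, $D=H_2$, $A=0$, $B=0$ and $S_i=0$. An algorithm may be randomized and may query any points, but it learns about the $T_i$ only by evaluating them. The idea of distributing the links of a chain among the members of a family is taken from [4].

**Proposition 5.2.** *Let $m\ge8$, $n\ge1$ and $R>0$. Consider an algorithm that makes at most $mn/32$ accesses, and whose number of evaluations is bounded by some finite number.*

*(a) There are monotone $1$-Lipschitz mappings $T_1,\dots,T_m$, with a common zero of norm $R$, for which the output $x$ satisfies $\max_i\|T_ix\|>R/(3n^{3/2})$ with probability greater than $1/2$.*

*(b) There are $2$-Lipschitz mappings $T_1,\dots,T_{m+1}$ and a point $p$ of norm $R$, with $\langle T_iy,y-p\rangle\ge0$ for all $i$ and $y$, for which the output $x$ satisfies $\max_i\|T_ix\|>R/(16\sqrt n)$ with probability greater than $1/2$.*

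*Proof.* **The families.** Fix $n$ disjoint blocks of $d$ standard basis vectors, with $d$ to be chosen. For $1\le j\le n$, draw $e_j$ uniformly from the $j$th block and $i_j$ uniformly from $\{1,\dots,m\}$, all independently. Put

$$a=R/\sqrt n,\qquad p=a\sum_{j=1}^ne_j,\qquad\xi_0(x)=a,\qquad\xi_j(x)=\langle e_j,x\rangle\quad(j\ge1).$$

Let $X$ be the closed ball of radius $R$ about $0$.

For (a), let $\eta=a/(6n)$ and $T_i=\mathrm{Id}-P_{X_i}$, where

$$X_i=\{x\in X:\ \xi_{j-1}(x)-\xi_j(x)\le2\eta\ \text{ whenever } i_j=i\}.$$

These mappings are monotone and $1$-Lipschitz, and they vanish at $p$.

For (b), let $\eta=a/4$, $\phi(\sigma)=\min\{\max\{\sigma,0\},a\}$ and $\psi_j(x)=\phi(\xi_j(P_Xx)-\eta)/a$. Put

$$T_ix=-\sum_{j:\,i_j=i}\psi_{j-1}(x)\,\phi(a-\xi_j(x))\,e_j\quad(i\le m),\qquad T_{m+1}=\mathrm{Id}-P_X .$$

Between two points, the coefficient of $e_j$ changes by at most the sum of the absolute changes of $\xi_{j-1}\circ P_X$ and $\xi_j$. So $T_i$ is $2$-Lipschitz. The inequality $\langle T_iy,y-p\rangle\ge0$ follows from $\sigma\phi(\sigma)\ge0$ for $i\le m$, and from $p\in X$ for $i=m+1$.

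In both cases, we call the constraint or summand with index $j$ *link $j$*.

**A simulated run.** Start at level $\ell=0$. On a query $(i,x)$, increase $\ell$ by one as long as $\ell<n$ and $i_{\ell+1}=i$. Then answer as if only the links $j\le\ell$ were present. The algorithm's budgets are enforced in this run as well.

Attach a point $q\in X$ to each query. In (a) it is the projection used in the answer, and in (b) it is $P_Xx$. To the output $x$ attach $q=P_Xx$. Call the run *regular* if every attached point satisfies $|\xi_j(q)|\le\eta$ for all $j$ above the level at that moment.

In a regular run all answers are the true values. Indeed, link $\ell+1$ does not belong to the queried mapping. The links $j\ge\ell+2$ are satisfied by $q$ in (a) and vanish at $x$ in (b).

**Probabilities.** Fix $j$, and consider the run in which the level is not allowed to exceed $j-1$. It is independent of $(e_j,i_j)$, and it agrees with the simulated run until the latter reaches level $j$.

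Each point attached to this capped run has at most $R^2/\eta^2$ coordinates exceeding $\eta$ in absolute value. If $Y$ bounds the number of evaluations, the simulated run is therefore irregular with probability at most $n(Y+1)R^2/(\eta^2d)$. Choose $d$ so that this is less than $1/6$.

Call $j$ *fast* if level $j$ is reached with fewer than $m/8$ new accesses after level $j-1$ is reached. In that case $i_j$ belongs to a list of at most $m/8+1$ indices determined by the capped run. So $j$ is fast with probability at most $1/4$.

Reaching level $n$ within $mn/32$ accesses requires at least $3n/4$ fast links. By Markov's inequality, this has probability at most $1/3$. Hence, with probability greater than $1/2$, the run is regular and ends below level $n$. The true output $x$ then satisfies $\xi_n(q)\le\eta$, where $q=P_Xx$.

**The residual.** In (a), some $j$ satisfies $\xi_{j-1}(q)-\xi_j(q)\ge(a-\eta)/n$. So $q$ violates link $j$ by at least $a/n-3\eta=a/(2n)$. Since $X_{i_j}\subset X$,

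$$\|T_{i_j}x\|=\operatorname{dist}(x,X_{i_j})\ge\operatorname{dist}(q,X_{i_j})\ge\frac{a}{2\sqrt2\,n}>\frac{R}{3n^{3/2}} .$$

In (b), suppose that $\|T_ix\|\le a/16$ for all $i$. Then $\|x-q\|\le a/16$. If $\psi_{j-1}(x)\ge1/4$, then $\phi(a-\xi_j(x))\le a/4$. This gives $\xi_j(x)\ge3a/4$, hence $\xi_j(q)\ge a/2$ and $\psi_j(x)\ge1/4$. Since $\psi_0=3/4$, induction yields $\xi_n(q)\ge a/2>\eta$, a contradiction.

The failure probability exceeds $1/2$ on average over the random family, so it does so for some fixed family. □

Take $n=\lfloor(R/(3\varepsilon))^{2/3}\rfloor$ in (a), with $\varepsilon\le R/3$. Then order $m(R/\varepsilon)^{2/3}$ accesses, and hence at least as many evaluations, are necessary. Truncation and Markov's inequality extend this to the expected cost of algorithms that, like ours, always succeed after a bounded number of evaluations.

Consequently, Theorem 3.7(a) has the optimal order in $m$ and $\varepsilon$ when $m\ge\varepsilon^{-10/3}\log^2(1/\varepsilon)$. Theorem 3.7(b) has the optimal order when $m\ge\varepsilon^{-22/3}\log^2(1/\varepsilon)$. Part (b) of the proposition shows that an argument using pseudomonotonicity only through the inequality $\langle T_iy,y-p\rangle\ge0$ cannot improve on $m\varepsilon^{-2}$.

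## 6. Conclusions

The split equality problem of [1] can be solved with strong convergence when it has a solution and the mappings are only continuous and pseudomonotone on the whole spaces. For large Lipschitz families, the optimal number of accesses has order $m\varepsilon^{-2/3}$. With a linear modulus of pseudomonotonicity, this is also the optimal number of single evaluations.

We do not claim that the terms of order $\sqrt m$ are optimal. We also leave open whether fewer than order $m\varepsilon^{-2}$ single evaluations suffice for Lipschitz pseudomonotone families with no prescribed modulus.
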